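\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\ve{\varepsilon}
\def\vp{\varphi}
\def\R{\mathbb{R}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{Limits of uniform and $L^p$ convergence of DSM\\
for the backward heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Ay=f$, where $A=e^{\Delta/2}$ is the Dirichlet heat operator in
$L^2(\Omega)$, $\Omega\subseteq\R^d$, and let $\|f_\delta-f\|_2\le\delta$.
Ramm proposed two discrepancy principles, a Morozov-type one and an
integral one, for stopping the dynamical systems method (DSM)
\[
 \dot u=-u+(A^*A+a(t)I)^{-1}A^*f_\delta,\qquad u(0)=0 .
\]
We ask whether convergence in $L^2$ can be improved to convergence in a
stronger norm by a choice of the continuous function $a(t)$, strictly
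decreasing to $0$.

Let $\Omega$ be $\R^d$ or a bounded smooth domain. We prove that some
$a(t)$ makes the Morozov-type principle converge uniformly for all
$y\in L^2\cap C_0(\Omega)$, $y\ne0$, if and only if $d\le3$. The slowest
possible decay of $a(t)$ is doubly exponential for $d=1,2$ and triply
exponential for $d=3$. In $\R^d$, $d\ge4$, convergence in $L^p$, $p>2$,
for all nonzero $y\in L^2\cap L^p$ can be achieved if and only if
$p\le 2d/(d-3)$, and we find the slowest decay there as well. With the
integral principle no $a(t)$ gives uniform convergence for all such
continuous $y$, in any dimension. The lower bounds hold in every open set.
\end{abstract}

\section{Introduction.}\label{S:1}

Let $\Omega\subseteq\R^d$ be a nonempty open set, $L=-\Delta$ the
Dirichlet Laplacian in $L^2(\Omega)$, and $A=e^{-L/2}$. The equation
\be\label{e:eq} Ay=f,\qquad y\neq0, \ee
is the backward heat equation. (A dilation reduces any final time to
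$1/2$.) The data $f_\delta$ satisfy $\|f_\delta-f\|_2\le\delta$. Put
$T:=A^*A=AA^*=e^{-L}$ and $T_a:=T+aI$. By a \emph{schedule} we mean a
continuous function $a(t)>0$, $t\ge0$, strictly decreasing to $0$. The
dynamical systems method (DSM) of \cite{R}, started from zero, is
\be\label{e:dsm}
 \dot u_\delta(t)=-u_\delta(t)+T_{a(t)}^{-1}A^*f_\delta,\qquad u_\delta(0)=0 .
\ee
Fix $c>1$ and let $h(t):=a(t)\|T_{a(t)}^{-1}f_\delta\|_2$. Two equations
for the stopping time $t_\delta$ are considered in \cite{R}:
\be\label{e:M} h(t)=c\delta \ee
and
\be\label{e:I} \int_0^te^{s-t}h(s)\,ds=c\delta . \ee
For small $\delta$ equation \eqref{e:I} has two roots, not one as stated
in \cite{R}. Only the larger root tends to infinity (Lemma~\ref{L:1}),
and we always take this one.

The theorems of \cite{R} assert, for a general $A$, that
$u_\delta(t_\delta)\to y$ in the Hilbert norm without any source
condition, for schedules with $\dot a/a\to0$. The related results in
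\cite{R2} and \cite{IR} also concern the Hilbert norm. In that norm
Tikhonov regularization already converges, and the comparison of the two
methods in \cite{HR} is numerical. Uniform convergence of Hilbert space
methods is known under source conditions \cite{G}. For the backward heat
equation there are also methods designed for $L^p$ and other Banach
spaces \cite{H}, \cite{CHZ}. We know of no earlier answer to the
following question. If $y$ is merely continuous, or merely in $L^p$, can
the unmodified method \eqref{e:dsm} converge in the corresponding norm?

Throughout the paper
\be\label{e:p}
 2<p\le\infty\ \text{ if }d\ge2,\qquad p=\infty\ \text{ if }d=1,\qquad
 \theta:=d\Big(\frac12-\frac1p\Big).
\ee
Let $X_p:=L^2\cap L^p(\Omega)$ for $p<\infty$ and
$X_\infty:=L^2\cap C_0(\Omega)$, where $C_0(\Omega)$ consists of the
continuous functions vanishing on $\partial\Omega$ and at infinity. For a
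given schedule, call a stopping rule \emph{$p$-convergent} if
\[ \lim_{\delta\to0}\|u_\delta(t_\delta)-y\|_p=0 \]
for every nonzero $y\in X_p$ and all data with
$\|f_\delta-Ay\|_2\le\delta$. The noise is controlled in $L^2$ only.

Put $\mu(t):=\ln(1/a(t))$, and let $\tau$ be the inverse function of
$\mu$. Then $\tau(2\lambda)-\tau(\lambda)$ is the time in which $a$ falls
from $e^{-\lambda}$ to the square of this value. Call a schedule
\emph{regular} if, for large $\lambda$,
\be\label{e:reg}
 \tau\in C^3,\qquad \tau'>0,\qquad
 |\lambda\tau''(\lambda)|+|\lambda^2\tau'''(\lambda)|\le C\tau'(\lambda).
\ee
Finally, let $N(\lambda):=1$ if $\theta<3/2$, and
$N(\lambda):=(\ln\lambda)^{1-1/p}$ if $\theta=3/2$.

Our principal result is a lower bound valid for all schedules, together
with schedules which attain it.

\begin{theorem}\label{T:1}
Assume \eqref{e:p}.

{\rm(i)} Let $\Omega$ and the schedule be arbitrary, and let
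$B\subseteq\Omega$ be an open ball. Suppose that, for every $y\in X_p$
vanishing outside $B$, the solution of \eqref{e:dsm} with exact data is
bounded in $L^p(B)$ for $t\ge0$. This is the case if \eqref{e:M} or
\eqref{e:I} is $p$-convergent. Then $\theta\le3/2$ and
\be\label{e:main}
 \tau(2\lambda)-\tau(\lambda)=O\big(1/N(\lambda)\big),\qquad\lambda\to\infty .
\ee
In particular, for some $b>0$ and all large $t$,
\be\label{e:speed}
 a(t)\le
 \begin{cases}
  \exp(-e^{bt}), & \theta<3/2,\\
  \exp(-e^{bt^p}), & d\ge4,\ p=2d/(d-3),\\
  \exp(-e^{e^{bt}}), & d=3,\ p=\infty .
 \end{cases}
\ee

{\rm(ii)} Let $\Omega=\R^d$, or let $\Omega$ be a bounded smooth domain
and $d\le3$. If $\theta\le3/2$, then rule \eqref{e:M} is $p$-convergent
for every regular schedule satisfying \eqref{e:main}. The right-hand side
of \eqref{e:speed}, with any $b>0$, is such a schedule.
\end{theorem}

Thus, in $\R^d$ and in bounded smooth domains, uniform convergence can be
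achieved exactly when $d\le3$. In $\R^d$, $d\ge4$, convergence in $L^p$
can be achieved exactly when $p\le2d/(d-3)$. The assumption
$\dot a/a\to0$ of \cite{R} is incompatible with \eqref{e:speed}, so under
it neither rule is $p$-convergent for any $p$ in \eqref{e:p}.

\begin{remark}\label{R:1}
{\rm For this $A$ the Tikhonov filter is close to a sharp spectral
cutoff, and the time average in \eqref{e:dsm} turns it into a Riesz
typical mean of order one \cite{HaR}. This explains the number $3/2$: the
Bochner--Riesz means of order one are bounded in $L^p(\R^d)$ exactly when
$\theta<3/2$. A faster schedule flattens the corner of the filter.
Theorem~\ref{T:1} shows that this gains the endpoint $\theta=3/2$ and
nothing more, however irregular the schedule is. To go further, $a(t)$
would have to reach zero in finite time.}
\end{remark}

Section~\ref{S:2} contains the proof of Theorem~\ref{T:1}, followed by
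Theorem~\ref{T:2}. The latter shows that the integral rule \eqref{e:I} is
never $p$-convergent, and that $p$-convergence of \eqref{e:M} excludes all
power rates in $L^2$.

\section{Proofs.}\label{S:2}

Let $1/p+1/q=1$. We write $(\cdot,\cdot)$ for the inner product of $L^2$,
$P:=\sqrt L$, and $P_0:=\sqrt{-\Delta}$ in $L^2(\R^d)$. The positive
constants $C,c_0,c_1$ do not depend on $t,\delta,\lambda,R,\rho,j$.
Operator norms in $L^p$ are taken over $L^2\cap L^p$. We use four
published results.

\begin{itemize}
\item[(F1)] If $d\ge2$ and $q\ne2$, then $\mathbf 1_{[0,1]}(P_0)$ is
unbounded in $L^q(\R^d)$ \cite{F}.

\item[(F2)] If $k\ge1$ and $\theta<k+1/2$, then $(1-P_0^2)_+^k$ is bounded
in $L^p(\R^d)$. This is the Bochner--Riesz theorem in the Stein--Tomas
range \cite[Ch.~IX, \S2]{St}, interpolated with $p=2$. For $p=\infty$ the
kernel is integrable.

\item[(F3)] Let $d\ge4$, $1<q<(2d-2)/(d+1)$, and let $\eta\ne0$ be a
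Schwartz function. Every radial Fourier multiplier operator $K$ satisfies
$\|K\|_{q\to q}\le C\sup_{s>0}s^{d/q}\|K[\eta(s\,\cdot)]\|_q$ \cite{HNS}.

\item[(F4)] In a bounded smooth domain,
$\|\mathbf 1_{[n,n+1)}(P)\|_{2\to\infty}\le C(1+n)^{(d-1)/2}$ for
$n=0,1,\dots$ \cite[Theorem~1.1]{So}. For $d=1$ this is elementary.
\end{itemize}

The Dirichlet heat kernel is dominated by the free one, so
\be\label{e:heat} \|e^{-sL}\|_{2\to p}\le Cs^{-\theta/2},\qquad s>0 . \ee
Let $\ell_0(z):=(1+e^{-z})^{-1}$. For $a=e^{-\lambda}$ one has
$T_a^{-1}T=\ell_0(\lambda-L)=:W_0(\lambda)$. Hence
\be\label{e:split} u_\delta(t)=U_ty+V_t(f_\delta-f), \ee
where
\[
 U_t:=\int_0^te^{s-t}W_0(\mu(s))\,ds,\qquad
 V_t:=\int_0^te^{s-t}T_{a(s)}^{-1}A\,ds .
\]
By \eqref{e:heat}, these operators are bounded from $L^2$ to $L^p$,
uniformly on bounded intervals of $t$. By the spectral theorem,
$U_t\to I$ strongly in $L^2$.

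\begin{lemma}\label{L:1}
Fix $y\ne0$ and let $\delta$ be small. Equation \eqref{e:M} has one root.
It tends to infinity as $\delta\to0$, and
\be\label{e:delta} \frac{\delta}{\sqrt{a(t_\delta)}}\le\frac{\|y\|_2}{2(c-1)} . \ee
Equation \eqref{e:I} has two roots. One lies in $(0,1)$, and the other
satisfies $t_\delta\ge\ln(1/\delta)-C$. If either rule is $p$-convergent,
then $\sup_t\|U_ty\|_p<\infty$ for every $y\in X_p$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:1}]
Since $T$ is injective, $h$ decreases strictly to $0$. Let $h_0$ be the
function $h$ for exact data. Then $|h-h_0|\le\delta$ and
$0<h_0(t)\le\frac12\sqrt{a(t)}\,\|y\|_2$. This gives the claims about
\eqref{e:M}.

Let $E(t)$ be the left side of \eqref{e:I}. Then $E(0)=E(\infty)=0$, and
$e^t\dot E(t)=h(0)+\int_0^te^s\,dh(s)$ decreases strictly. So $E$ first
increases and then decreases (compare \cite[Lemma~2.5]{IR}). For small
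$\delta$ we have $E(1)\ge c_0>c\delta$. Hence there is one root on each
side of $t=1$, and the larger satisfies $c\delta\ge e^{1-t_\delta}E(1)$.

For $f_\delta=f$, every large $t$ is the stopping time for
$\delta=h(t)/c$, respectively $\delta=E(t)/c$, and these values tend to
$0$. Thus $p$-convergence implies $U_ty\to y$ in $L^p$.
\end{proof}

In Lemmas~\ref{L:2}--\ref{L:4} we assume the hypothesis of
Theorem~\ref{T:1}(i), with $B=\{|x|<3r_0\}$. By the Banach--Steinhaus
theorem,
\be\label{e:BS}
 |(U_tg,\vp)|\le C\|g\|_p\|\vp\|_q,\qquad g,\vp\in C_c^\infty(B),\quad t\ge0 .
\ee
For $\vp\in C_c^\infty(\R^d)$ put $\vp_R(x):=R^{d/2}\vp(Rx)$. Then
$\|\vp_R\|_p=R^\theta\|\vp\|_p$ and $\|\vp_R\|_q=R^{-\theta}\|\vp\|_q$.
Take $R$ so large that $\vp_R$ is supported in $|x|\le r_0$. For
$|r|\le r_0$ the free wave $\cos(rP_0)\vp_R$ is supported in
$|x|\le2r_0$, so it also solves the Dirichlet wave equation:
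\be\label{e:FP} \cos(rP)\vp_R=\cos(rP_0)\vp_R,\qquad |r|\le r_0 . \ee
In particular $(\cos(rP/R)\vp_R,\vp_R)=(\cos(rP_0)\vp,\vp)$ for
$|r|\le r_0R$. L\'evy's continuity theorem gives the following fact.
\begin{itemize}
\item[(W)] As $R\to\infty$, the spectral measure of $P/R$ at $\vp_R$
converges weakly to that of $P_0$ at $\vp$. The limit has no atoms.
\end{itemize}
The next proof uses the transplantation idea of Mityagin and of \cite{KST}.

\begin{lemma}\label{L:2}
One has $\tau(2\lambda)-\tau(\lambda)=O(1)$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:2}]
Otherwise $\tau(2\lambda_n)-\tau(\lambda_n)\ge n^2$ for some
$\lambda_n\to\infty$. Cut $[\lambda_n,2\lambda_n]$ into $n$ equal parts.
On one of them $\tau$ increases by at least $n$. Let $R_n^2$ be its right
end and $t_n:=\tau(R_n^2)$. Then $\mu(t_n-n)\ge(1-1/n)R_n^2$, so
$U_{t_n}=m_n(P/R_n)$, where
\[
 (1-e^{-n})\,\ell_0\big(R_n^2(1-\tfrac1n-s^2)\big)\le m_n(s)
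 \le\ell_0\big(R_n^2(1-s^2)\big),\qquad s\ge0 .
\]
Thus $0\le m_n\le1$, and $m_n\to\mathbf 1_{[0,1]}$ uniformly outside every
neighborhood of $s=1$. Let $S:=\mathbf 1_{[0,1]}(P_0)$. By (W) and
polarization, $(U_{t_n}g_{R_n},\vp_{R_n})\to(Sg,\vp)$ for all
$g,\vp\in C_c^\infty(\R^d)$. Now \eqref{e:BS} gives
$\|S\vp\|_q\le C\|\vp\|_q$. For $q=1$ this is impossible because the
symbol of $S$ is discontinuous. For $q>1$ we have $d\ge2$, and it
contradicts (F1).
\end{proof}

For $\theta\ge3/2$ a quantitative argument is needed. Fix a radial
$\vp_0\in C_c^\infty(\R^d)$, $\vp_0\ge0$, supported in $|x|\le1/3$, such
that $\vp:=\Delta^2\vp_0$ has $\|\vp\|_2=1$. Regard the Fourier transforms
as functions of $s=|\xi|$. Then $\hat\vp(s)=s^4\hat\vp_0(s)>0$ for
$0<s\le3$. Let $\nu$ be the spectral measure of $P$ at $\vp_R$. It is a
probability measure on $[0,\infty)$.

\begin{lemma}\label{L:3}
There is a constant $D\ge1$ such that, for large $R$,
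\be\label{e:weyl}
 \nu([\sigma-D,\sigma+D])\ge c_0/R,\qquad R\le\sigma\le3R .
\ee
Moreover, for $r\ge0$ and $x\in\R^d$,
\be\label{e:wave}
 |\cos(rP_0)\vp(x)|\le C(1+|x|)^{-(d-1)/2}\big(1+|r-|x||\big)^{-4}.
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:3}]
Both arguments are standard. Take an even Schwartz function $\zeta\ne0$,
$0\le\zeta\le1$, whose Fourier transform is supported in $[-r_0,r_0]$. Put
$\beta(z):=(1-z^2/D^2)\zeta(z)$, with $D\ge1$ so large that $\int\beta>0$.
The even function $F(s):=\beta(s-\sigma)+\beta(s+\sigma)$ has Fourier
transform supported in $[-r_0,r_0]$, so $F(P)\vp_R=F(P_0)\vp_R$ by
\eqref{e:FP}. If $\sigma>D$, then $F\le\mathbf 1_{[\sigma-D,\sigma+D]}$
on $[0,\infty)$. The spectral measure of $P_0$ at $\vp$ has the Lipschitz
density $v(s)=\mathrm{const}\cdot s^{d-1}\hat\vp(s)^2$, which is positive
on $[1,3]$. Therefore the left side of \eqref{e:weyl} is at least
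\[
 (F(P_0)\vp_R,\vp_R)=\frac1R\int_\R\beta(s-\sigma)\,v\Big(\frac{|s|}R\Big)ds
 =\frac{v(\sigma/R)}R\int_\R\beta+O(R^{-2}).
\]
This proves \eqref{e:weyl}.

The Fourier transform of the surface measure of the unit sphere, at
distance $z$ from the origin, is $\sum_\pm e^{\pm iz}\omega_\pm(z)$ with
$|\omega_\pm^{(k)}(z)|\le C_k(1+z)^{-(d-1)/2-k}$. So $\cos(rP_0)\vp(x)$ is
a linear combination of the four integrals
\[
 \int_0^\infty e^{is(r'\pm|x|)}s^{d+3}\hat\vp_0(s)\,\omega_\pm(s|x|)\,ds,
 \qquad r'\in\{r,-r\}.
\]
Here
$|\partial_s^k\omega_\pm(s|x|)|\le C_ks^{-k}[\min(1,s)(1+|x|)]^{-(d-1)/2}$.
Hence the amplitude and its first four derivatives vanish at $s=0$ and at
infinity, and have integrals of modulus at most $C(1+|x|)^{-(d-1)/2}$.
Estimating directly, or after four integrations by parts, we get
\eqref{e:wave}.
\end{proof}

The next lemma is the main step. We construct a functional which is small
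on every $U_t$, but which the differential equation forces to grow.

\begin{lemma}\label{L:4}
Let $\theta\ge3/2$ and $\ve:=\min(1,\theta-3/2)$. For large $R$,
\be\label{e:key}
 \tau(4R^2)-\tau(R^2)\le
 \begin{cases}
  C(\ln R)^{1/p-1}, & \ve=0,\\
  CR^{-\ve}(\ln R)^{1/p}, & \ve>0 .
 \end{cases}
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:4}]
On $[0,1]$ let $\kappa(r):=1-r$ if $\ve=0$, and $\kappa(r):=r(1-r)^2$ if
$\ve>0$. In both cases $0\le\kappa(r)\le r^\ve$. The odd function
$\psi(z):=\int_0^1\kappa(r)\sin(zr)\,dr$ equals, respectively,
\[
 \frac{z-\sin z}{z^2}\qquad\text{or}\qquad
 \frac{2(2+\cos z)}{z^4}\Big(z-\frac{3\sin z}{2+\cos z}\Big).
\]
The last bracket has derivative $(1-\cos z)^2/(2+\cos z)^2$. So in both
cases
\be\label{e:psi} 0<\psi(z)\le Cz^{-1-\ve},\qquad z>0 . \ee
For $R\le\rho\le2R$ define
\[
 G_\rho(s):=\psi(r_0(\rho-s))+\psi(r_0(\rho+s))
 =2\int_0^1\kappa(r)\sin(r_0r\rho)\cos(r_0rs)\,dr
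\]
and
\[
 g_\rho:=G_\rho(P)\vp_R,\qquad \Psi(t,\rho):=(U_tg_\rho,\vp_R).
\]
The function $\Psi$ is real and continuously differentiable.

\emph{Upper bounds.} By \eqref{e:FP}, $P$ may be replaced by $P_0$ in the
definition of $g_\rho$. So $g_\rho$ and $\partial_\rho g_\rho$ are smooth
and supported in $|x|\le2r_0$. For $k=0,1$ we have $k+\ve\le2$, and
\eqref{e:wave} gives
\begin{align*}
 |\partial_\rho^kg_\rho(x)|
 &\le CR^{d/2}(1+R|x|)^{-(d-1)/2}
   \int_0^1\frac{r^{k+\ve}\,dr}{(1+R|r_0r-|x||)^4}\\
 &\le CR^{d/2-1-k-\ve}(1+R|x|)^{k+\ve-(d-1)/2}.
\end{align*}
Since $1+\ve-(d-1)/2\le\theta-d/2=-d/p$, it follows that
\[
 \|g_\rho\|_p\le CR^{\theta-1-\ve},\qquad
 \|\partial_\rho g_\rho\|_p\le CR^{\theta-2-\ve}(\ln R)^{1/p}.
\]
Recall that $\|\vp_R\|_q=CR^{-\theta}$. By H\"older's inequality and
\eqref{e:BS},
\be\label{e:up}
 |(g_\rho,\vp_R)|+|\Psi|\le CR^{-1-\ve},\qquad
 |\partial_\rho\Psi|\le CR^{-2-\ve}(\ln R)^{1/p}.
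\ee

\emph{Lower bound.} Let $\mu(t)=\rho^2$. Then $\dot U_t=W_0(\rho^2)-U_t$.
Use $\ell_0(z)=\frac12+\frac12\tanh\frac z2$ and \eqref{e:up}, and bound
the term $\psi(r_0(\rho+s))$ by \eqref{e:psi}. This gives
\[
 \partial_t\Psi(t,\rho)\ge\frac12\int_0^\infty
 \tanh\Big(\frac{\rho^2-s^2}2\Big)\psi(r_0(\rho-s))\,d\nu(s)-CR^{-1-\ve}.
\]
The two factors in the integrand have the same sign. Apply \eqref{e:weyl}
to the disjoint intervals with centers $\sigma=\rho+3Dj$,
$1\le j\le R/(3D)$. On them $|\tanh|\ge1/2$ for large $R$. If $\ve=0$, the
integrand is at least $c_1/j$ on the $j$th interval. If $\ve>0$, it is at
least $c_1$ on the first one. Therefore, for large $R$ and with a smaller
$c_1$,
\be\label{e:low}
 \partial_t\Psi(t,\rho)\ge J:=
 \begin{cases} c_1R^{-1}\ln R, & \ve=0,\\ c_1R^{-1}, & \ve>0 .\end{cases}
\ee

\emph{Comparison.} Integrate $d\Psi$ along the curve $\mu(t)=\rho^2$ from
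$t_1=\tau(R^2)$ to $t_2=\tau(4R^2)$. This curve is continuous and
monotone, hence rectifiable. By \eqref{e:low} and \eqref{e:up},
\begin{align*}
 J\,(t_2-t_1)&\le\Psi(t_2,2R)-\Psi(t_1,R)
 -\int_R^{2R}(\partial_\rho\Psi)(\tau(\rho^2),\rho)\,d\rho\\
 &\le CR^{-1-\ve}(\ln R)^{1/p}.
\end{align*}
Division by $J$ gives \eqref{e:key}.
\end{proof}

We turn to the estimates needed for part (ii). Let
$\ell_k(z):=\int_{-\infty}^z\ell_{k-1}$ and
$W_k(\lambda):=\ell_k(\lambda-L)$ for $k=1,2$. Then $W_k'=W_{k-1}$ and
\be\label{e:avg}
 W_k(\lambda)=\frac1{k!}\int_\R(\lambda-w-L)_+^k\,\ell_0'(w)\,dw,\qquad
 0<\ell_0'(w)\le e^{-|w|}.
\ee

\begin{lemma}\label{L:5}
Let $\Omega$ and $\theta$ be as in Theorem~\ref{T:1}(ii). For $\lambda\ge3$,
\[
 \|W_1(\lambda)\|_{p\to p}\le C\lambda N(\lambda),\qquad
 \|W_2(\lambda)\|_{p\to p}\le C\lambda^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:5}]
\emph{The case $\Omega=\R^d$.} By (F2), dilation and \eqref{e:avg}, only
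$W_1$ with $\theta=3/2$ remains. Then $d\ge3$ and $q=2d/(d+3)$. After a
dilation, $\lambda^{-1}W_1(\lambda)$ has the symbol
\[
 m(\xi)=\lambda^{-1}\ell_1\big(\lambda(1-|\xi|^2)\big)
 =\int_\R(1-w/\lambda-|\xi|^2)_+\,\ell_0'(w)\,dw .
\]
The Bessel function formula for the kernel of $(\varrho-|\xi|^2)_+$,
$\varrho>0$, bounds that kernel by
\[
 C\varrho^{1+d/2}(1+\sqrt\varrho\,|x|)^{-(d+3)/2}
 \le C(1+\varrho)^{1+d/2}(1+|x|)^{-d/q}.
\]
So the kernel $\check m$ satisfies
$\|\check m\|_{L^q(|x|\le\lambda)}\le C(\ln\lambda)^{1/q}$. With
$z=\lambda(1-|\xi|^2)$ we have
$\Delta m=4\lambda|\xi|^2\ell_0'(z)-2d\,\ell_0(z)$, whence
$\|\Delta m\|_2\le C\lambda^{1/2}$. By H\"older and Plancherel,
\[
 \|\check m\|_{L^q(|x|>\lambda)}
 \le C\big\||x|^{-2}\big\|_{L^{2d/3}(|x|>\lambda)}\|\Delta m\|_2\le C .
\]
Thus $\|\check m\|_q\le CN(\lambda)$. If $d=3$, then $q=1$ and we are done.

If $d\ge4$, then $1<q<(2d-2)/(d+1)$. Let $\chi$ be smooth and radial, equal
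to $1$ for $\frac12\le|\xi|\le2$ and supported in $\frac14\le|\xi|\le4$.
The functions $(1-\chi)m$, $\lambda\ge3$, form a bounded set in the
Schwartz space. Apply (F3) to $\chi m$, with $\hat\eta$ supported in
$1\le|\xi|\le2$. Only $\frac18\le s\le4$ contribute to the supremum, which
is at most $C\|\check m\|_q$ by Young's inequality. Duality gives the bound
in $L^p$.

\emph{The case of a bounded smooth domain, $d\le3$.} We follow the method
of \cite[\S3]{So}. Let $F(s):=(1-s^2)_+^k$, $k=1,2$. Let $\eta$ be an even
Schwartz function on $\R$ with $\hat\eta=1$ near $0$ and $\hat\eta=0$
outside $[-1,1]$. Put $F_j:=F*2^j\eta(2^j\cdot)$, $j\ge0$. This convolution
reproduces polynomials. Subtracting from $F$ the polynomial, $0$ or
$(1-s^2)^k$, with which it coincides near the point $s\ge0$, we get
\begin{align*}
 |F(s)-F_j(s)|&\le2^{-jk}\int_{|w|\ge2^j|1-s|}|w|^k(2+|w|)^k|\eta(w)|\,dw\\
 &\le C2^{-jk}(1+2^j|1-s|)^{-2}.
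\end{align*}
Let $R\ge1$ and $2^n\le R<2^{n+1}$. Summing the squares of the bounds in
(F4), we obtain
\[
 \|(F-F_j)(P/R)\|_{2\to\infty}\le C2^{-jk}(2^{-j}R^d)^{1/2},\qquad 0\le j\le n,
\]
and $\|F_0(P/R)\|_{2\to\infty}\le CR^{d/2}$. Write
$F(P/R)=K_0+\dots+K_{n+1}$, where the $K_j$ correspond to the functions
$F_0$, $F_1-F_0,\dots,F_n-F_{n-1}$, $F-F_n$.

The kernel of $K_j$ vanishes for $|x-x'|>C2^j/R$. For $j\le n$ this is
finite propagation speed, and for $j=n+1$ it holds because $\Omega$ is
bounded. By the Cauchy--Schwarz inequality,
$\|K_j\|_{\infty\to\infty}\le C2^{j((d-1)/2-k)}$. Also
$\|K_j\|_{2\to2}\le C2^{-jk}$. Interpolation gives
\[
 \|K_j\|_{p\to p}\le C\,2^{j[(d-1)(1/2-1/p)-k]}.
\]
The bracket is negative, except that it vanishes when $k=1$, $d=3$,
$p=\infty$. So $\|F(P/R)\|_{p\to p}$ is at most $C(1+\ln R)$ in that case,
and at most $C$ otherwise. For $\lambda\le1$ the operators
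$(\lambda-L)_+^k$ are uniformly bounded in $L^p$ by (F4). It remains to
use \eqref{e:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:1}]
(i) Lemma~\ref{L:1} shows that $p$-convergence implies the hypothesis. If
$\theta>3/2$, we sum \eqref{e:key} over $R=2^n$ and find that $\tau$ is
bounded. This is impossible, since $\tau(\mu(t))=t$ for all $t\ge0$. So
$\theta\le3/2$, and \eqref{e:main} follows from Lemmas~\ref{L:2}
and~\ref{L:4}. Summing \eqref{e:main} over powers of $2$ bounds
$\tau(\lambda)$, for large $\lambda$, by
\[
 C\ln\lambda,\qquad C(\ln\lambda)^{1/p},\qquad C\ln\ln\lambda
\]
in the three cases of \eqref{e:speed}. Taking $\lambda=\mu(t)$ gives
\eqref{e:speed}.

(ii) By \eqref{e:reg}, $\tau'$ changes by a bounded factor on
$[\lambda,2\lambda]$. So \eqref{e:main} gives, for some $\lambda_0\ge3$,
\be\label{e:tau}
 \lambda\tau'(\lambda)\le C/N(\lambda)\le C,\qquad\lambda\ge\lambda_0 .
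\ee
Put $\Phi:=e^\tau$. By \eqref{e:reg} and \eqref{e:tau},
\be\label{e:Phi}
 \lambda N\Phi'\le C\Phi,\qquad |\lambda\Phi''|+|\lambda^2\Phi'''|\le C\Phi' .
\ee
Let $t_0:=\tau(\lambda_0)$, $t\ge t_0$ and $\lambda=\mu(t)$. Substitute
$s=\tau(r)$ in the definition of $U_t$ and integrate by parts twice, as in
the consistency theorems for Riesz means:
\[
 \Phi(\lambda)U_t=e^{t_0}U_{t_0}
 +\Big[\Phi'W_1-\Phi''W_2\Big]_{\lambda_0}^{\lambda}
 +\int_{\lambda_0}^\lambda\Phi'''(r)W_2(r)\,dr .
\]
By Lemma~\ref{L:5} and \eqref{e:Phi}, the last two terms have norm at most
$C\Phi(\lambda)$ in $L^p$. Therefore
\be\label{e:bdd} \sup_t\|U_ty\|_p\le C(\|y\|_2+\|y\|_p). \ee
For the domains in question the heat semigroup is strongly continuous in
$X_p$, so $e^{-sL}y\to y$ in $X_p$ as $s\to0$. For fixed $s>0$,
\eqref{e:heat} gives
\[
 \|(U_t-I)e^{-sL}y\|_p\le Cs^{-\theta/2}\|(U_t-I)y\|_2\to0,\qquad t\to\infty .
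\]
Together with \eqref{e:bdd}, this shows that $\|U_ty-y\|_p\to0$ for every
$y\in X_p$.

Next we estimate the noise. If $a=e^{-r}$, $r\ge2$, then by \eqref{e:heat}
\[
 \|T_a^{-1}A\|_{2\to p}\le\|e^{-L/r}\|_{2\to p}\,
 \sup_{z\ge0}\frac{e^{z/r}e^{r/2}}{2\cosh\frac{z-r}2}\le Cr^{\theta/2}e^{r/2}.
\]
Using \eqref{e:tau} and $\theta\le3/2$, we get
\[
 \|V_t\|_{2\to p}\le C+C\int_{\lambda_0}^\lambda r^{\theta/2}e^{r/2}\tau'(r)\,dr
 \le C\lambda^{-1/4}e^{\lambda/2}=\frac{C\mu(t)^{-1/4}}{\sqrt{a(t)}} .
\]
Since $t_\delta\to\infty$, \eqref{e:split} and \eqref{e:delta} yield
\[
 \|u_\delta(t_\delta)-y\|_p\le\|U_{t_\delta}y-y\|_p
 +C\|y\|_2\,\mu(t_\delta)^{-1/4}\to0 .
\]

Finally, the schedules on the right of \eqref{e:speed} have
$\tau(\lambda)=\gamma(\ln\lambda)$, where $\gamma(z)$ is $z/b$,
$(z/b)^{1/p}$ or $b^{-1}\ln z$. In each case
$|\gamma''|+|\gamma'''|\le C\gamma'$ for $z\ge1$, which gives
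\eqref{e:reg}. Also $\lambda\tau'(\lambda)$ is a constant multiple of
$1/N(\lambda)$, which gives \eqref{e:main}.
\end{proof}

The fast decay \eqref{e:speed} has two further consequences.

\begin{theorem}\label{T:2}
Assume \eqref{e:p}, and let $\Omega$ be any nonempty open set.

{\rm(i)} There is no schedule for which the integral rule \eqref{e:I} is
$p$-convergent.

{\rm(ii)} If rule \eqref{e:M} is $p$-convergent for a schedule, then there
is $K>0$ such that for every nonzero $y\in L^2(\Omega)$, the data
$f_\delta=f$ and all sufficiently small $\delta$,
\[
 \|u_\delta(t_\delta)-y\|_2\ge\big(\ln(1/\delta)\big)^{-K}.
\]
If $d=3$ and $p=\infty$, the right side can be replaced by
$(\ln\ln(1/\delta))^{-K}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:2}]
If either rule is $p$-convergent, Theorem~\ref{T:1}(i) gives
$\mu(t)\ge e^{bt}$ for large $t$.

(i) Suppose that \eqref{e:I} is $p$-convergent. Fix a nonzero $y\in X_p$
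and take $\vp$ and $\nu$ as in Lemma~\ref{L:3}. Put $R:=\ln(1/\delta)$ and
$f_\delta:=f+\delta\vp_R$. By Lemma~\ref{L:1}, $t_\delta\ge R-C$, so
$\mu(t_\delta-1)\ge4R^2$ for small $\delta$. The operator $V_{t_\delta}$ is
a nonnegative function of $P$. Integrating only over
$[t_\delta-1,t_\delta]$, we see that this function is at least
$\frac12(1-e^{-1})e^{s^2/2}$ for $0\le s\le2R$. By (W),
$\nu([R,2R])\ge c_0$ for large $R$. Since $\|U_t\|_{2\to2}\le1$,
\[
 |(u_\delta(t_\delta),\vp_R)|\ge c_1e^{R^2/2-R}-\|y\|_2\to\infty .
\]
But $\|\vp_R\|_q\to0$. Hence $\|u_\delta(t_\delta)\|_p\to\infty$, a
contradiction.

(ii) Since $0\le U_t\le(1-e^{-t})I$, we have
$\|U_ty-y\|_2\ge e^{-t}\|y\|_2$. By \eqref{e:delta},
$\mu(t_\delta)\le3\ln(1/\delta)$ for small $\delta$. Therefore
$e^{-t_\delta}\ge(3\ln(1/\delta))^{-1/b}$, and any $K>1/b$ will do. If
$d=3$ and $p=\infty$, use $e^{bt}\le\ln\mu(t)$ instead.
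\end{proof}

\begin{remark}\label{R:2}
{\rm The proof of Lemma~\ref{L:2} applies with $W_0(R_n^2)$ in place of
$U_{t_n}$. So in every dimension there is a continuous, compactly
supported $y$ whose Tikhonov approximations $T_a^{-1}A^*f$ are unbounded
in $L^\infty$ as $a\to0$. With exact data Morozov's principle passes
through every small $a$, so it does not converge uniformly for this $y$.
In $\R^d$ or a bounded smooth domain, DSM stopped by \eqref{e:M}, that is,
at the same value of $a$, converges uniformly with $a(t)=\exp(-e^t)$ for
$d\le2$ and with $a(t)=\exp(-e^{e^t})$ for $d=3$.

The lower bounds above concern monotone schedules and the rules
\eqref{e:M} and \eqref{e:I}. They say nothing about other filters, or
about rules which stop only at selected times. For bounded domains with
$d\ge4$ and $p\le2d/(d-3)$, only the necessity of \eqref{e:main} has been
proved.}
\end{remark}

\end{document}
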